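# A short proof of the separation theorem for adaptive basket liquidation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Schöneborn's separation theorem for infinite-horizon basket liquidation. The assumptions are the original ones: driftless Bachelier prices with non-degenerate covariance, linear symmetric permanent impact, a smooth, strictly convex and homogeneous temporary impact cost, and a smooth utility function whose absolute risk aversion is bounded away from zero and infinity. The optimal strategy follows the mean-variance optimal path at a relative speed that solves a parabolic equation in one space variable. The proof needs no finite-horizon approximation, Euler-Lagrange equation, quasilinear parabolic theory or exponential moment estimate. It also shows that the relative speed is the only positive classical solution of its equation, without any growth condition.

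Keywords: optimal basket liquidation, separation theorem, utility maximization, verification argument

JEL codes: G11, G12

## 1 Introduction

An investor who unwinds a basket has to decide which portfolios to pass through, and how fast. Schöneborn (2016) showed that these two decisions separate in an infinite-horizon, multi-asset version of the model of Almgren (2003), provided that temporary impact is homogeneous and risk aversion is bounded away from zero and infinity. The path is the mean-variance optimal one, and the utility function enters only through the speed. Our goal is a simpler proof of this theorem. We prove Theorems 4.1, 5.1, 5.2 and 5.3 of that paper, under its assumptions and with its numbering, and use none of its auxiliary results.

As in the original, the proof has three stages. Each is replaced by a shorter argument.

First, we solve the mean-variance problem directly on the infinite horizon. Every subgradient of its value function lies on one level set of a strictly convex function, so there is only one subgradient. This gives differentiability, the feedback law and the Beltrami identity at once. It replaces the finite-horizon problems, their a priori bounds and regularity theory, and the passage to the limit.

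Second, we note that the equation for the speed is a conservation law for risk aversion. The value function then follows from two integrations, with no computation of higher derivatives. The equation itself is solved by linear theory and one energy estimate, in place of a general existence theorem for quasilinear equations and a truncation argument.

Third, Jensen's inequality shows that the utility process of any admissible strategy with finite expected utility is uniformly integrable. This replaces all moment and transversality estimates in the verification.

The original proof deduces uniqueness of the speed from the verification argument, which uses positive upper and lower bounds on the solution. Ours gives uniqueness in that class in the same way. A separate final step shows that no bounds need to be assumed.

The closest earlier work is Schöneborn (2016), and we know of no other proof of the theorem. From it we keep the form of the candidate value function, its bounds in terms of the utility function, the scaling of the mean-variance problem, and the construction of the strategy by a time change. That paper builds on Schied and Schöneborn (2009), who treat one asset with linear impact, and on Schied, Schöneborn, and Tehranchi (2010), who treat exponential utility. Lazgham (2015a, 2015b) studies regularity and viscosity properties of the finite-horizon problem.

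Our techniques also have precedents. Hamilton-Jacobi equations for subgradients of convex value functions are studied by Rockafellar and Wolenski (2000) and Goebel (2005). Passing to an equation for risk aversion parallels the use of Black's equation in portfolio choice; see Källblad and Zariphopoulou (2017). Freezing coefficients and applying a fixed point theorem is a classical device. The use of marginal utility as a density in the final step comes from the martingale method of Karatzas, Lehoczky, and Shreve (1987) and Cox and Huang (1989).

Sections 2 and 3 describe the market and the objective. Section 4 states the mean-variance result and Section 5 the separation theorem. Appendix A contains the proofs.

## 2 Market model

There are $n\ge1$ risky assets. An investor who starts from $X_0\in\mathbb R^n$ and sells at rate $\xi$ holds $X^\xi_t=X_0-\int_0^t\xi_s\,ds$ and trades at the prices

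$$P_t=\tilde P_0+\sigma B_t+\Gamma(X_t^\xi-X_0)-\mathrm{TempImp}(\xi_t).$$

Here $B$ is an $n$-dimensional Brownian motion in a filtration satisfying the usual conditions, $\Gamma$ is symmetric, and $\Sigma:=\sigma\sigma^\top$ is positive definite. We write $q(X):=X^\top\Sigma X$.

The temporary impact cost $f(\xi):=\mathrm{TempImp}(\xi)\cdot\xi$ is $C^1$ on $\mathbb R^n$. Away from the origin it is positive and $C^2$ with positive definite Hessian. For some $\alpha>0$,

$$f(r\xi)=r^{\alpha+1}f(\xi)\qquad(r\ge0).\tag{1}$$

Thus $f$ is strictly convex and comparable to $|\xi|^{\alpha+1}$. Moreover $\nabla f$ is homogeneous of degree $\alpha$, and $\nabla f(\xi)\cdot\xi-f(\xi)=\alpha f(\xi)$. We set $\theta:=\alpha/(\alpha+1)$.

The utility function $u$ is $C^6$ with $u'>0$. Its absolute risk aversion $A:=-u''/u'$ satisfies

$$0<A_{\min}:=\inf A\le\sup A=:A_{\max}<\infty .$$

## 3 The liquidation objective

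A progressively measurable strategy $\xi$ is *admissible* if $X^\xi$ is bounded uniformly in $t$ and $\omega$, and

$$\int_0^\infty f(\xi_t)\,dt<\infty\ \text{ a.s.},\qquad \mathbb E\int_0^\infty q(X^\xi_t)\,dt<\infty,\qquad q(X^\xi_t)\,t\ln\ln t\to0\ \text{ a.s.}\tag{2}$$

The admissible strategies form a convex set $\mathcal X$. With initial cash $m$, put $M_0:=m+\tilde P_0\cdot X_0-\frac12X_0^\top\Gamma X_0$ and

$$M^\xi_t:=M_0+\int_0^t(X^\xi_s)^\top\sigma\,dB_s-\int_0^tf(\xi_s)\,ds.\tag{3}$$

By (2), $M_t^\xi$ has an a.s. finite limit $M^\xi_\infty$. Integration by parts and the law of the iterated logarithm identify this limit with the investor's final cash position. The value function is

$$v(X_0,M_0):=\sup_{\xi\in\mathcal X}\mathbb E[u(M^\xi_\infty)].$$

Strategies that agree $dt\otimes\mathbb P$-almost everywhere are identified.

## 4 Mean-variance optimal strategies

Let $\bar{\mathcal X}$ be the set of deterministic admissible strategies, and define

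$$\bar v(X_0):=\inf_{\xi\in\bar{\mathcal X}}\int_0^\infty\Big(f(\xi_t)+\tfrac12q(X^\xi_t)\Big)dt.\tag{4}$$

**Theorem 4.1.** *Under the assumptions of Section 2, problem (4) has a unique minimizer $\bar\xi$ for each $X_0$. The function $\bar v$ is $C^1$, and there is a continuous vector field $\bar a$ with*

$$\nabla f(\bar a(X))=\nabla\bar v(X),\qquad \alpha f(\bar a(X))=\tfrac12q(X)\qquad(X\in\mathbb R^n).\tag{5}$$

*The optimal path $\bar X:=X^{\bar\xi}$ satisfies $\bar\xi_t=\bar a(\bar X_t)$ and $|\bar X_t|=O(1/t)$ as $t\to\infty$.*

## 5 Adaptive maximization of expected utility

The assumptions of Section 2 remain in force. Let $H:=[0,\infty)\times\mathbb R$. A solution of an equation on $H$ is *classical* if it and the derivatives occurring in the equation are continuous on $H$.

**Theorem 5.1.** *The value function is a classical solution of the Hamilton-Jacobi-Bellman (HJB) equation*

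$$\inf_{\eta\in\mathbb R^n}\Big[-\tfrac12v_{MM}\,q(X)+v_Mf(\eta)+v_X\cdot\eta\Big]=0,\qquad v(0,M)=u(M).\tag{6}$$

*There is a unique optimal strategy $\hat\xi$. It has the feedback form $\hat\xi_t=a(X^{\hat\xi}_t,M^{\hat\xi}_t)$, and*

$$v(X_0,M_0)=\lim_{t\to\infty}\mathbb E[u(M_t^{\hat\xi})]=\mathbb E[u(M_\infty^{\hat\xi})].$$

**Theorem 5.2** (Separation theorem). *The optimal feedback is*

$$a(X,M)=\tilde a(\bar v(X),M)\,\bar a(X),\tag{7}$$

*where $\tilde a:H\to(0,\infty)$ is the unique positive classical solution of*

$$\tilde a_Y=-\frac{2\alpha+1}{\alpha+1}\tilde a^\alpha\tilde a_M+\frac{\alpha(\alpha-1)}{\alpha+1}\Big(\frac{\tilde a_M}{\tilde a}\Big)^2+\frac{\alpha}{\alpha+1}\frac{\tilde a_{MM}}{\tilde a},\qquad \tilde a(0,M)=A(M)^{\frac1{\alpha+1}}.\tag{8}$$

*It satisfies $\inf_H\tilde a=A_{\min}^{1/(\alpha+1)}$ and $\sup_H\tilde a=A_{\max}^{1/(\alpha+1)}$. The optimal portfolio is a time change of the mean-variance path:*

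$$X^{\hat\xi}_t=\bar X_{s_t},\qquad s_t=\int_0^t\tilde a\big(\bar v(X_r^{\hat\xi}),M_r^{\hat\xi}\big)\,dr.$$

**Theorem 5.3.** *We have $v(X,M)=\tilde v(\bar v(X),M)$, where $\tilde v$ is the unique classical solution on $H$ of*

$$\tilde v_Y=-\tilde a^\alpha\tilde v_M,\qquad \tilde v(0,M)=u(M).\tag{9}$$

## A Proof of results

Subsection A.1 proves Theorem 4.1. Subsection A.2 constructs solutions of (8), (9) and (6), and Subsection A.3 identifies the last of these with $v$. Subsection A.4 proves uniqueness for (8). Together they give Theorems 5.1, 5.2 and 5.3.

For a differentiable, strictly convex function $k$ we write

$$\Delta_k(\eta,\zeta):=k(\eta)-k(\zeta)-\nabla k(\zeta)\cdot(\eta-\zeta).$$

This quantity is non-negative and vanishes only for $\eta=\zeta$.

### A.1 The mean-variance problem

We use two facts from Rockafellar (1970, Theorems 25.1, 25.5 and 26.6).

- A finite convex function with exactly one subgradient at each point is $C^1$.
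- Since $f$ is differentiable, strictly convex and superlinear, its conjugate $f^*(\pi):=\sup_\eta(\pi\cdot\eta-f(\eta))$ is finite, strictly convex and $C^1$. The supremum is attained only at $\eta=\nabla f^*(\pi)=(\nabla f)^{-1}(\pi)$.

*Proof of Theorem 4.1.* **Step 1: existence.** Let $V(x)$ be the infimum of the integral in (4) over all pairs $(X,\xi)\in L^2\times L^{\alpha+1}$ with $X_t=x-\int_0^t\xi_s\,ds$. These pairs form a non-empty closed affine subset of a reflexive space. The integral is strictly convex, lower semicontinuous and coercive on this set, so it has a unique minimizer.

The function $V$ is finite and convex, hence continuous. It is positive except at the origin. Concatenating paths gives

$$V(X_0)\le\int_0^h\Big(f(\xi_t)+\tfrac12q(X_t)\Big)dt+V(X_h)\tag{10}$$

for every path and every $h>0$, with equality along minimizers.

**Step 2: differentiability.** Let $\pi$ be a subgradient of $V$ at $x$. Apply (10) to the path that runs from $x+h\eta$ to $x$ at constant rate $\eta$:

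$$h\,\pi\cdot\eta\le V(x+h\eta)-V(x)\le h\big(f(\eta)+\tfrac12q(x)\big)+o(h).$$

Since $\eta$ is arbitrary, $f^*(\pi)\le\frac12q(x)$. On the other hand, along the minimizer starting at $x$,

$$\int_0^h\Big(f(\xi_t)+\tfrac12q(X_t)\Big)dt=V(x)-V(X_h)\le\int_0^h\pi\cdot\xi_t\,dt\le\int_0^hf(\xi_t)\,dt+hf^*(\pi).$$

Cancelling $\int_0^h f(\xi_t)\,dt$, dividing by $h$ and letting $h\downarrow0$ gives $\frac12q(x)\le f^*(\pi)$.

The strictly convex function $f^*$ is therefore constant on the convex set $\partial V(x)$, so this set is a single point. Hence $V$ is $C^1$ and $f^*(\nabla V)=\frac12q$.

**Step 3: feedback.** Define the continuous field $\bar a:=\nabla f^*(\nabla V)$. Then $\nabla f(\bar a)=\nabla V$ and

$$\tfrac12q=f^*(\nabla V)=\nabla f(\bar a)\cdot\bar a-f(\bar a)=\alpha f(\bar a).$$

Differentiating the equality in (10) shows that, along a minimizer and for almost every $t$,

$$\nabla V(X_t)\cdot\xi_t-f(\xi_t)=\tfrac12q(X_t)=f^*(\nabla V(X_t)).$$

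Thus $\xi_t=\bar a(X_t)$. In particular the optimal path is $C^1$.

**Step 4: admissibility.** By (1), replacing a path $X_t$ by $\lambda X_{\lambda^{1-2\theta}t}$ multiplies its cost by $\lambda^\kappa$, where $\kappa:=1+2\theta>1$. So $V$ is homogeneous of degree $\kappa$, and $V(x)^{1/\kappa}$ is comparable to $|x|$.

Along a minimizer put $\rho_t:=V(X_t)^{1/\kappa}$. By (10), $\rho$ is non-increasing. While it is positive,

$$\kappa\rho^{\kappa-1}\dot\rho\le-\tfrac12q(X_t)\le-\varepsilon\rho^2$$

for some $\varepsilon>0$, and so $\frac{d}{dt}\rho^{-1}\ge\varepsilon/(\kappa\rho_0^{\kappa-1})$. Hence $|X_t|=O(1/t)$. The minimizer is therefore admissible, and $V=\bar v$. $\square$

### A.2 A classical solution of the HJB equation

For a positive function $\tilde a$, put $c:=\tilde a^\alpha$ and $b:=\tilde a^{\alpha+1}$. Multiplying (8) by $\alpha\tilde a^{\alpha-1}$ shows that it is equivalent to

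$$c_Y=\theta c^{-1/\alpha}c_{MM}-(1+\theta)\,c\,c_M,\qquad c(0,\cdot)=A^\theta.\tag{11}$$

Since $b=c^{1/\theta}$ and $db/dc=\tilde a/\theta$, it is also equivalent to the conservation law

$$b_Y=(c_M-bc)_M,\qquad b(0,\cdot)=A.\tag{12}$$

We solve (11) and then integrate (12). For the first task we write $(t,x)$ for $(Y,M)$. Let $|\cdot|_N$ be the Hölder norm on $[0,N]\times[-N,N]$, that is, the supremum norm plus the Lipschitz constant for the metric $|t-s|^{1/4}+|x-y|^{1/2}$. The only result we quote from parabolic theory concerns linear equations.

**Theorem A.1** (Linear Cauchy problem). *Let $D\ge\delta>0$ and $E$ be bounded functions on $H$ with $|D|_N,|E|_N<\infty$ for all $N$. Let $g\in C^3(\mathbb R)$ be bounded. Then*

$$c_t=Dc_{xx}-Ec_x,\qquad c(0,\cdot)=g$$

*has exactly one bounded classical solution, and $\inf g\le c\le\sup g$. The norms $|\cdot|_N$ of $c$, $c_t$, $c_x$ and $c_{xx}$ are bounded in terms of $N$, $\delta$, $g$, $|D|_{N+1}$ and $|E|_{N+1}$.*

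See Ladyzhenskaya, Solonnikov, and Ural'ceva (1968): Section I.2 for the maximum principle, Theorem IV.10.1 for the local estimate, and Theorem IV.5.1 for existence when the data are regular uniformly in $x$. For existence in general, compose the data in $x$ with smooth compactly supported maps equal to the identity on $[-j,j]$. Then let $j\to\infty$, using the local estimate and the Arzelà-Ascoli theorem.

**Proposition A.2.** *Equation (11) has a classical solution with values in $I:=[A_{\min}^\theta,A_{\max}^\theta]$.*

*Proof.* Let $\gamma:H\to I$ have all norms $|\gamma|_N$ finite. Let $c=\Phi(\gamma)$ be the solution given by Theorem A.1 for

$$D=\theta\gamma^{-1/\alpha},\qquad E=(1+\theta)\gamma,\qquad g=A^\theta.$$

It takes values in $I$. We claim that $|c|_N\le L_N$, with constants $L_N$ independent of $\gamma$.

Fix an integer $N\ge1$ and a smooth, compactly supported function $0\le\psi\le1$ that equals $1$ on $[-2N,2N]$. Let $\|\cdot\|$ be the $L^2$ norm in $x$, and put $h(t):=\|\psi^2c_{xx}\|$. The constants $\delta$ and $C$ below do not depend on $\gamma$. Integration by parts gives

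$$\|\psi c_x\|^2=-\int\psi^2c\,c_{xx}\,dx+\frac12\int(\psi^2)''c^2\,dx\le C(1+h).$$

Consequently $\|\psi^2c_t\|\le C(1+h)$, and

$$\begin{aligned}\frac d{dt}\|\psi^2c_x\|^2&=-2\int(\psi^4c_x)_x\,c_t\,dx=-2\int(\psi^4c_{xx}+4\psi^3\psi'c_x)(Dc_{xx}-Ec_x)\,dx\\&\le-2\delta h^2+Ch\|\psi c_x\|+C\|\psi c_x\|^2\le C-\delta h^2.\end{aligned}$$

(For the first equality, integrate by parts in the difference quotient; $c_{xt}$ is not needed.) Integrating over time, we obtain

$$\sup_{t\le N}\|\psi^2c_x\|^2+\int_0^N\|\psi^2c_t\|^2\,dt\le C.$$

By the Cauchy-Schwarz inequality, $|c(t,x)-c(t,y)|\le C|x-y|^{1/2}$ for $t\le N$ and $|x|,|y|\le 2N$. Now let $s,t,|x|\le N$ and $0<r\le N$. Comparing $c$ with its average over $[x,x+r]$ gives

$$|c(t,x)-c(s,x)|\le Cr^{1/2}+C(|t-s|/r)^{1/2}.$$

The choice $r=|t-s|^{1/2}$ proves the claim.

Let $K$ be the set of all $\gamma:H\to I$ with $|\gamma|_N\le L_N$ for every $N$. It is non-empty, convex, and compact for locally uniform convergence, and $\Phi(K)\subset K$.

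Suppose $\gamma_j\to\gamma$ in $K$. By Theorem A.1, every subsequence of $\Phi(\gamma_j)$ has a further subsequence that converges locally uniformly, together with the derivatives in the equation. The limit is a bounded solution for $\gamma$, so it equals $\Phi(\gamma)$. Thus $\Phi$ is continuous.

By the Schauder-Tychonoff theorem, a continuous self-map of a non-empty compact convex subset of a locally convex space has a fixed point. A fixed point of $\Phi$ solves (11). $\square$

Proposition A.2 gives a solution $\tilde a=c^{1/\alpha}$ of (8) with the infimum and supremum stated in Theorem 5.2.

For *any* positive classical solution $c$ of (11), define

$$p(Y,M):=u'(M)\exp\int_0^Y(bc-c_M)(y,M)\,dy.$$

By (12), $(\ln p)_M=-A-\int_0^Yb_Y\,dy=-b$. Hence

$$p>0,\qquad p(0,\cdot)=u',\qquad p_M=-bp,\qquad p_Y=(bc-c_M)p=-(cp)_M.\tag{13}$$

Until the end of Subsection A.3, $c$ is the solution from Proposition A.2. Since $A\ge A_{\min}$, the limit $u(\infty)$ is finite. Subtracting a constant, we may assume that $u(\infty)=0$, so that $u<0$.

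**Proposition A.3.** *The function $\tilde v(Y,M):=u(M)-\int_0^Y(cp)(y,M)\,dy$ is the unique classical solution of (9). It satisfies*

$$e^{A_{\max}^{1+\theta}Y}u(M)\le\tilde v(Y,M)\le u(M).\tag{14}$$

*With $a$ given by (7), the function $w(X,M):=\tilde v(\bar v(X),M)$ satisfies*

$$-\tfrac12w_{MM}\,q(X)+w_Mf(\eta)+w_X\cdot\eta=w_M\,\Delta_f\big(\eta,a(X,M)\big)\qquad(\eta\in\mathbb R^n),\tag{15}$$

*and $w_M>0$. In particular, $w$ is a classical solution of (6).*

*Proof.* By (13),

$$\tilde v_Y=-cp,\qquad\tilde v_M=p,\qquad\tilde v_{MM}=-bp.$$

So $\tilde v$ solves (9). Every classical solution of (9) is constant along the curves $dM/dY=c(Y,M)$. As $c$ is bounded and $C^1$, the curve through $(Y,M)$ reaches the line $Y=0$ at a point $S\in[M-A_{\max}^\theta Y,M]$. The solution must therefore equal $u(S)$, which proves uniqueness.

For $d\ge0$ we have $u'(z-d)\le e^{A_{\max}d}u'(z)$. Integrating over $z\ge M$ gives $u(M-d)\ge e^{A_{\max}d}u(M)$, and (14) follows.

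Finally, $w_M=p$, and by (1) and (5),

$$w_X=-p\,\tilde a^\alpha\nabla f(\bar a)=-p\,\nabla f(a),$$

$$-\tfrac12w_{MM}\,q=p\,\tilde a^{\alpha+1}\alpha f(\bar a)=p\,\alpha f(a)=p\,\big(\nabla f(a)\cdot a-f(a)\big).$$

Substituting these expressions gives (15). $\square$

### A.3 Verification

**Proposition A.4.** *We have $v=w$. There is a unique optimal strategy $\hat\xi$. It is given by the feedback (7), its portfolio is the time change in Theorem 5.2, and $\mathbb E[u(M_t^{\hat\xi})]\to v(X_0,M_0)$.*

*Proof.* Let $\xi$ be admissible, and write $X=X^\xi$ and $M=M^\xi$. Since $X$ has finite variation, Itô's formula requires only one derivative of $w$ in $X$. By (15),

$$dw(X_t,M_t)=w_MX_t^\top\sigma\,dB_t-w_M\,\Delta_f\big(\xi_t,a(X_t,M_t)\big)\,dt.$$

Choose bounded stopping times $\tau_j\uparrow\infty$ that localize the stochastic integral, and put $w_j:=w(X_{\tau_j},M_{\tau_j})$. Then

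$$\mathbb E[w_j]\le w(X_0,M_0),\qquad w_j\to u(M_\infty)\ \text{ a.s.},\tag{16}$$

where the convergence holds because $X_t\to0$. The inequality is an equality if $\xi_t=a(X_t,M_t)$.

**Step 1: the upper bound.** We may assume $\mathbb E[u(M_\infty)]>-\infty$. By (2), the martingale $N:=\int X^\top\sigma\,dB$ is bounded in $L^2$. For every finite stopping time $\tau$ we have $M_\infty\le M_\tau+N_\infty-N_\tau$. Jensen's inequality therefore gives

$$\mathbb E[u(M_\infty)\mid\mathcal F_\tau]\le u(M_\tau)<0.\tag{17}$$

So the variables $u(M_\tau)$ are uniformly integrable. Since $X$ is bounded, (14) shows that the $w_j$ are uniformly integrable too. Now (16) yields $\mathbb E[u(M_\infty)]\le w(X_0,M_0)$.

**Step 2: the bound is attained.** Let $\bar X$ be the mean-variance path from $X_0$. Consider the system

$$ds_t=\tilde a\big(\bar v(\bar X_{s_t}),M_t\big)\,dt,\qquad dM_t=\bar X_{s_t}^\top\sigma\,dB_t-\tilde a\big(\bar v(\bar X_{s_t}),M_t\big)^{\alpha+1}\frac{q(\bar X_{s_t})}{2\alpha}\,dt,$$

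started at $(0,M_0)$. Its coefficients are bounded and locally Lipschitz in $(s,M)$, so it has a global strong solution.

The path $X_t:=\bar X_{s_t}$ has selling rate $\hat\xi_t=a(X_t,M_t)$. By (1) and (5), $f(\hat\xi_t)=\tilde a^{\alpha+1}q(X_t)/(2\alpha)$, so $M=M^{\hat\xi}$. Since $s_t\ge t\inf\tilde a$, Theorem 4.1 gives $|X_t|\le C/(1+t)$ with a deterministic constant $C$. Hence $\hat\xi$ is admissible.

For this strategy (16) holds with equality. Fatou's lemma, applied to $-w_j\ge0$, gives $\mathbb E[u(M_\infty)]\ge w(X_0,M_0)$. Thus $v=w$ and $\hat\xi$ is optimal. The convergence of $\mathbb E[u(M_t)]$ follows from the uniform integrability in (17).

**Step 3: uniqueness.** Let $\xi^1$ and $\xi^2$ be optimal, and let $\xi$ be their average. By (3) and the strict convexity of $f$,

$$M^\xi_\infty\ge\tfrac12\big(M^{\xi^1}_\infty+M^{\xi^2}_\infty\big),$$

and the inequality is strict with positive probability unless $\xi^1=\xi^2$. Since $u$ is concave and strictly increasing and $v$ is finite, strict inequality would contradict optimality. $\square$

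### A.4 Uniqueness of the relative speed

The arguments of Propositions A.3 and A.4 apply to any solution of (8) that is bounded and bounded away from zero. They identify $\tilde a(\bar v(X),M)^{\alpha+1}$ with $-v_{MM}/v_M$, so there is only one such solution. The following proposition removes the restriction.

**Proposition A.5.** *Equation (11), and hence (8), has at most one positive classical solution.*

*Proof.* Fix $T>0$, and let $c$ be a positive classical solution.

**Step 1: a lower bound.** We show that $c\ge c_-:=A_{\min}^\theta$. Choose a $C^2$ function $\phi\ge0$ with $|\phi'|\le1$ and $\phi(M)=|M|$ for $|M|\ge1$. Choose

$$L>2c_-+\max_{[0,T]\times[-1,1]}\theta c^{-1/\alpha}|\phi''|.$$

For $\varepsilon>0$, the function $c+\varepsilon(\phi(M)+LY)$ attains its minimum on $[0,T]\times\mathbb R$, because $c>0$. If this minimum were below $c_-$, then at the minimum point

$$Y>0,\qquad c<c_-,\qquad c_Y\le-\varepsilon L,\qquad |c_M|\le\varepsilon,\qquad c_{MM}\ge-\varepsilon\phi''.$$

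By (11), this contradicts the choice of $L$. Letting $\varepsilon\downarrow0$ gives the bound.

**Step 2: marginal utility is a martingale.** Define $p$ as in (13), and put

$$\nu:=\sqrt{2\theta/\tilde a},\qquad k(z):=(1-\theta)(2\theta/z^2)^\alpha\quad(z>0).$$

By Step 1, $\nu$ is bounded on $[0,T]\times\mathbb R$. The function $k$ is strictly convex, with $k(\nu)=(1-\theta)c$ and $k'(\nu)=-\nu b$.

Fix $M\in\mathbb R$ and a real Brownian motion $W$. Solve, up to a possible explosion,

$$dZ_t=\nu_t\,dW_t-k(\nu_t)\,dt,\qquad Z_0=M,\qquad \nu_t:=\nu(T-t,Z_t),\qquad t\le T.$$

The associated operator is $\mathcal L=-\partial_Y-(1-\theta)c\,\partial_M+(\theta/\tilde a)\,\partial_{MM}$. Using (11), (13) and $\theta b_M=\tilde a\,c_M$, we compute

$$\mathcal Lp=p\,\big[(c_M-bc)+(1-\theta)bc+(\theta bc-c_M)\big]=0,$$

$$\mathcal Lc=2\theta c\,c_M,\qquad \mathcal L(pc)=p\,\mathcal Lc+\nu^2p_Mc_M=0.$$

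Put $\Pi_t:=p(T-t,Z_t)$ and $G_t:=c(T-t,Z_t)$. Then $\Pi$ and $\Pi G$ are positive local martingales, and $d\Pi_t=\Pi_tk'(\nu_t)\,dW_t$.

There is no explosion. Each path of $Z$ is bounded above, since $\nu$ is bounded and the drift is negative. As $p$ is positive, continuous and decreasing in $M$, each path of $\Pi$ is bounded away from zero. The positive local martingale $\Pi G$ has bounded paths. Hence $G$, the drift $-(1-\theta)G$ and $Z$ have bounded paths as well.

Let $\tau_j:=\inf\{t:G_t\ge j\}\wedge T$. Up to $\tau_j$ the integrand $k'(\nu_t)$ is bounded, so $\mathbb E[\Pi_{\tau_j}]=\Pi_0$. Since $\Pi G$ is a supermartingale, $\mathbb E[\Pi_{\tau_j};\tau_j<T]\le\Pi_0G_0/j$. Therefore

$$\mathbb E[\Pi_T]\ge\Pi_0(1-G_0/j)\qquad\text{for all }j.$$

It follows that $\Pi$ is a martingale. Its terminal value is $u'(Z_T)$.

**Step 3: comparison.** Let $c^1$ and $c^2$ be two positive solutions. Carry out Step 2 for both, with the same $M$ and $W$. Let $\mathbb Q$ be the probability measure with density $u'(Z^1_T)/\Pi^1_0$. By Girsanov's theorem, $\tilde W:=W-\int k'(\nu^1_t)\,dt$ is a $\mathbb Q$-Brownian motion, and

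$$Z^2_T-Z^1_T=\int_0^T(\nu^2_t-\nu^1_t)\,d\tilde W_t-\int_0^T\Delta_k(\nu^2_t,\nu^1_t)\,dt.$$

The first integrand is bounded, so

$$\mathbb E\big[u'(Z^1_T)(Z^2_T-Z^1_T)\big]=-\Pi^1_0\,\mathbb E^{\mathbb Q}\int_0^T\Delta_k(\nu^2_t,\nu^1_t)\,dt\in[-\infty,0].$$

The same holds with the indices exchanged. The two random variables on the left add up to

$$\big(u'(Z^1_T)-u'(Z^2_T)\big)(Z^2_T-Z^1_T),$$

which is non-negative because $u$ is concave. Both expectations must therefore vanish. Hence $\nu^1_t=\nu^2_t$ almost surely for almost every $t$, and by continuity also for $t=0$. This says that $c^1(T,M)=c^2(T,M)$. $\square$
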